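# The Exact Price of an Unknown Horizon in Risk-Averse Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns during deployment is accountable for all of its experience. In risk-neutral constrained reinforcement learning (RL), the experience of the first $K$ episodes can be kept $\widetilde O(K^{-1/2})$-optimal and feasible for all $K$ at once. We determine what remains of this guarantee when the objective and constraints are optimized certainty equivalents (OCEs) of the per-stage rewards. It survives for the mean and for entropic risk. For every other OCE, including CVaR, a polynomial rate is attainable if $K$ is known in advance, but the minimax rate for unknown $K$ is
$$\frac{\kappa}{\log K\cdot\log\log K\cdot\log\log\log K\cdots},$$
where the product contains all iterated logarithms that exceed one. The constant $\kappa$ is an explicit integral that depends only on the risk measure, and it is sharp over finite problems. A randomized wrapper attains it with $O(\log^*K)$ calls to any fixed-budget learner. We also show that every consistent learner can be forced into arbitrarily late constraint violations of constant size, and that full strong duality fails for every OCE except the mean.

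## 1 Introduction

Safety requirements often concern the tail of what a system does. For example, the worst few percent of a robot's speeds may have to stay below a limit. Lee et al. [13] model such requirements by applying OCEs to the occupancy measure of a policy. They prove a partial Lagrangian duality, derive an online method that approaches a stationary point, and ask whether full strong duality holds.

In the risk-neutral theory, duality [2, 15] reflects the convexity of the problem, and convexity has a valuable consequence for learning. The *pooled* experience of a learner, training included, can be made nearly optimal and nearly feasible whenever it is inspected. We ask whether a risk-averse learner can offer the same guarantee, and we find the best one it can offer.

**Risk-Averse RL.** Risk measures of the occupancy measure were developed in [5, 6] and brought to constrained problems in [13]. A mixture of policies that satisfy a CVaR constraint may violate it. Křetínský and Meggendorfer [12] use this nonconvexity to prove NP-hardness of planning with several such constraints. Our lower bounds are statistical and allow unlimited computation.

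**Learning with Pooled Criteria.** Concave objectives with convex constraints admit square-root regret [1, 7]. For the mean-variance of the pooled rewards of a bandit, Sani et al. [18] obtain normalized regret of order $K^{-1/3}$ by exploring and then committing, with a schedule tuned to $K$. Vakili and Zhao [19] prove a matching lower bound, and Cassel et al. [8] treat general functionals of the empirical distribution. Against an adversary, pooled risk criteria and sample-path constraints can be unattainable [9, 14]. In stochastic problems with additive regret, an unknown horizon can worsen the tails of the regret [17], but the doubling trick preserves polynomial minimax rates [4].

**Contributions.** Table 1 summarizes the picture.

- We determine the minimax rate, with its leading constant, of OCE-constrained RL with an unknown horizon (Theorem 3.3). The number of episodes needed for accuracy $\epsilon$ grows from polynomial in $1/\epsilon$ to $\exp(\epsilon^{-1+o(1)})$.
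- We show that the same rate already governs two-armed problems, with one constraint or none (Theorem 3.4).
- We rule out time-uniform safety guarantees for consistent learners (Theorem 3.5).
- We give an optimal wrapper that applies to arbitrary state and action spaces (Theorem 3.7).
- We answer the duality question of [13] in the negative (Proposition 3.1).

The closest results are those of [18, 19]. They identify the cost of mixing two nearly tied arms and determine its effect at a given horizon. Our results show that no learner achieves their rate, or any polynomial rate, at all horizons. The bounds marked $\widetilde O$ in Table 1 follow from standard techniques and are included for comparison.

**Table 1:** Worst-case loss of the pooled experience. Here $\Lambda(K)=\log K\cdot\log\log K\cdots$.

| Risk measure | Full strong duality | $K$ known | $K$ unknown |
|---|---|---|---|
| Mean | yes | $\widetilde O(K^{-1/2})$ | $\widetilde O(K^{-1/2})$ |
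| Entropic | no | $\widetilde O(K^{-1/2})$ | $\widetilde O(K^{-1/2})$ |
| Any other OCE | no | $\widetilde O(K^{-1/3})$ | $\kappa/\Lambda(K)$, sharp |

## 2 Background

**Notation.** Logarithms are natural, $\delta_x$ is a point mass, and $\mathrm{TV}$ is total variation distance. Set $\Lambda(x)=1$ for $1\le x\le e$, and $\Lambda(x)=\log x\cdot\Lambda(\log x)$ for $x>e$. This product is familiar from universal codes for the integers [16].

### 2.1 Risk Measures

Let $g:\mathbb R\to\mathbb R$ be concave and nondecreasing, with $g(0)=0$ and $g(u)\le u$. The OCE [3] of a law $P$ on $[0,1]$ is
$$\rho(P)=\sup_{t\in\mathbb R}\psi_P(t),\qquad \psi_P(t)=t+\mathbb E_P\,g(X-t).$$
The supremum is attained in $[0,1]$. The choice $g(u)=\min\{u,0\}/\beta$ gives the lower-tail CVaR at level $\beta$. We call $\rho$ *entropic* if, for some $a>0$, it equals $-a^{-1}\log\mathbb E_Pe^{-aX}$ for all laws on $[0,1]$.

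The definition gives the following properties, with $L=-g(-1)\ge1$.

- **(R1)** $|\rho(P)-\rho(Q)|\le L\,\mathrm{TV}(P,Q)$.
- **(R2)** $\rho$ is convex under mixtures of laws.
- **(R3)** $\rho$ respects stochastic dominance, $\rho(\delta_x)=x$, and $\rho(P)\le\mathbb E_PX$. Lowering $X$ by at most $h$ lowers $\rho$ by at most $h$.

### 2.2 Risk-Constrained RL

Fix $\rho$ and $\gamma\in[0,1)$, and let $H=1/(1-\gamma)$. An *instance* consists of a finite MDP with kernel $p$ and a fixed initial state, rewards $r_0,\dots,r_m:\mathcal Z\to[0,1]$ on the set $\mathcal Z$ of transitions $(s,a,s')$, and thresholds $c_1,\dots,c_m$. The occupancy measure of a policy is
$$\nu^\pi=(1-\gamma)\sum_{\tau\ge0}\gamma^\tau\,\mathrm{Law}_\pi(s_\tau,a_\tau,s_{\tau+1}).$$
These measures form a polytope, and each is realized by a stationary policy [2].

For a probability measure $\nu$ on $\mathcal Z$, let $\rho_i(\nu)$ be either the mean or the OCE of the law of $r_i$ under $\nu$. The instance specifies which, for each $i$. Up to normalization, the problem of [13] is
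$$c_0:=\max_\pi\ \rho_0(\nu^\pi)\quad\text{s.t.}\quad\rho_i(\nu^\pi)\ge c_i,\quad i=1,\dots,m.\tag{1}$$
We consider feasible instances, and combine suboptimality and infeasibility in the loss
$$\ell(\nu)=\max_{0\le i\le m}\big(c_i-\rho_i(\nu)\big)_+ .$$
By (R1), $\ell$ is $L$-Lipschitz in total variation.

### 2.3 Online Learning

A *learner* knows everything about the instance except $p$. In episode $k$ it chooses a policy $\pi_k$, using past data and internal randomness. The episode starts from the initial state and ends with probability $1-\gamma$ after each transition. The learner is not told how many episodes there will be. Its pooled occupancy measure, and its worst-case loss on a class $\mathcal M$ of instances, are
$$\bar\nu_K=\frac1K\sum_{k=1}^K\nu^{\pi_k},\qquad R_K(\mathcal M)=\sup_{M\in\mathcal M}\mathbb E_M\,\ell(\bar\nu_K).$$
Let $\mathcal M_d$ be the class of feasible instances with at most $d$ states, $d$ actions and $d$ constraints.

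When all $\rho_i$ are means, $K\ell(\bar\nu_K)$ is the largest positive part among the usual regret and cumulative constraint violations. Replacing $\bar\nu_K$ by the empirical distribution of all observed transitions changes $R_K(\mathcal M_d)$ by only $O(K^{-1/2})$ (Appendix A.1). Our rates therefore also describe the risk that an auditor would compute from the agent's log. With $\gamma=0$ and $m=0$, this is the bandit criterion of [18].

## 3 Main Results (Learning without a Horizon)

### 3.1 Duality and the Cost of Mixing

Maximizing the Lagrangian of [13] over both the policy and the OCE variables gives the full dual value
$$\inf_{\lambda\ge0}\ \sup_\pi\Big\{\rho_0(\nu^\pi)+\sum_{i=1}^m\lambda_i\big(\rho_i(\nu^\pi)-c_i\big)\Big\}.$$

**Proposition 3.1.** *The dual value equals $c_0$ on every strictly feasible instance if and only if $\rho$ is the mean. Otherwise there is a gap with one state, two actions and one constraint.*

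The short proof is in Appendix A.2. A duality gap alone does not make learning slow, since an entropic constraint can be rewritten as a linear one. What matters is whether a mixture can be worse than both of its components. Define
$$\Delta(w)=\sup_{P,Q}\Big[\min\{\rho(P),\rho(Q)\}-\rho\big(wP+(1-w)Q\big)\Big],\qquad \kappa=\int_0^1\frac{\Delta(w)}{w}\,dw .$$
The function $\Delta$ is nonnegative and $L$-Lipschitz, and it vanishes at $0$ and $1$. Hence $0\le\kappa\le L$.

**Lemma 3.2.** *We have $\kappa=0$ if and only if $\rho$ is the mean or is entropic.*

This is related to Weber's characterization of risk measures with convex level sets [20]. Appendix A.3 gives a direct proof that needs no smoothness.

### 3.2 The Minimax Rate

**Theorem 3.3 (Main Theorem).** *Let $\rho$ be any OCE.*

*(i) If $\rho$ is the mean or is entropic, some learner has $R_K(\mathcal M_d)=O(\sqrt{\log K/K})$ for every $d$.*

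*(ii) Otherwise $\kappa>0$, and a single learner has $R_K(\mathcal M_d)\le(\kappa+o(1))/\Lambda(K)$ for every $d$. This is optimal:*
$$\lim_{d\to\infty}\ \inf_{\text{learners}}\ \limsup_{K\to\infty}\ \Lambda(K)\,R_K(\mathcal M_d)=\kappa .$$

*In both cases, a learner that is told $K$ can achieve $R_K(\mathcal M_d)=\widetilde O(K^{-1/3})$.*

The proof, in Appendix A.7, assembles the results below. We have $\Lambda(K)=(\log K)^{1+o(1)}$. In case (ii), therefore, every learner needs at least $\exp(\epsilon^{-1+o(1)})$ episodes before its worst-case loss stays below $\epsilon$, along a sequence $\epsilon\to0$.

The rate has the following explanation. When a learner changes policy, the weight $w$ of the old policy in the pool decays no faster than $1/K$. Every intermediate mixture is visited, and the loss integrated against $d\log K$ can be as large as $\kappa$. The learner can only spread this cost out by randomizing the time of the change. A difference that first becomes visible near episode $N$ is polynomially small in $N$, so it exceeds a logarithmic target loss near episode $e^N$. The cost must therefore fit within $[N,e^N]$, and
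$$\int_N^{e^N}\frac{dx}{x\Lambda(x)}=1\qquad\text{for every }N\ge1 .$$

The lower bound holds on each of these windows.

**Theorem 3.4 (Lower Bound).** *Suppose that $\kappa>0$.*

*(a) For every $\eta>0$ there is a $d$ such that every learner satisfies*
$$\liminf_{N\to\infty}\sum_{N\le k\le e^N}\frac{R_k(\mathcal M_d)}{k}\ \ge\ \kappa-\eta .$$
*The hard instances have a risk-neutral objective, and every constant-action policy is strictly feasible in them.*

*(b) For some $d$, the same bound holds on instances with two actions, with a positive constant in place of $\kappa-\eta$. One may require either $m=0$, or $m=1$ with a risk-neutral objective.*

The slow rate in expectation comes from violations of constant size.

**Theorem 3.5 (Late Violations).** *Suppose that $\kappa>0$. For every $\eta>0$ there is a $d$ with the following property. Let a learner satisfy $\ell(\bar\nu_K)\to0$ in probability on each instance of $\mathcal M_d$. Then for every $N$ there is an instance in $\mathcal M_d$ on which*
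$$\mathbb P\Big(\rho_i(\bar\nu_K)\le c_i-\max_w\Delta(w)+\eta\ \text{ for some }K\ge N\text{ and }i\ge1\Big)\ \ge\ 1-\eta .$$

Thus no burn-in period makes a consistent learner safe on all instances. Both theorems are proved in Appendix A.5.

### 3.3 Algorithm and Analysis

The upper bound uses a fixed-budget learner as a black box. Here $\mathcal M$ may have arbitrary state and action spaces, with a supremum in (1).

**Assumption 3.6 (Base Learner).** There are $C,\alpha>0$ and a procedure that, given a budget of $n$ episodes, returns a policy $\hat\pi$ with $\mathbb E\,\ell(\nu^{\hat\pi})\le Cn^{-\alpha}$ on every instance of $\mathcal M$.

For $x\ge1$, define
$$\sigma(x)=\int_1^x\frac{du}{u\Lambda(u)},\qquad \theta(x)=\sigma(x)+\log(1+\sigma(x)).$$
Exponentiating $x$ advances $\sigma$ by exactly one. The wrapper restarts at unit intervals of the slightly faster clock $\theta$. Its random offset is a device from randomized online search [11].

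> **Algorithm 1: Randomized Tower Restarts**
>
> 1. Draw $U$ uniformly from $[0,1]$ and set $T_j=\theta^{-1}(j+U)$ for $j\ge0$.
> 2. Play any policy through episode $\lfloor T_0\rfloor$.
> 3. For $j=0,1,\dots$, use episodes $\lfloor T_j\rfloor+1,\dots,\lfloor T_{j+1}\rfloor$ as follows.
>    - Run a fresh base learner with budget $\lceil\sqrt{T_j}\rceil$ to obtain $\hat\pi_j$. Abandon the run if the phase ends first.
>    - Play $\hat\pi_j$ for the rest of the phase.

**Theorem 3.7 (Upper Bound).** *Under Assumption 3.6, Algorithm 1 satisfies*
$$R_K(\mathcal M)\le\frac{\kappa+o(1)}{\Lambda(K)} .$$
*It calls the base learner $O(\log^*K)$ times in the first $K$ episodes.*

The proof is in Appendix A.6. The size of the problem and the quality of the base learner affect only the $o(1)$ term. For finite MDPs, a base learner is provided by optimism, as in [10, 7].

**Lemma 3.8.** *There is a learner such that, on every instance of $\mathcal M_d$, there are random probability measures $\tilde\nu_k$ with $\ell(\tilde\nu_k)=0$ and*
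$$\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{TV}(\nu^{\pi_k},\tilde\nu_k)=O\big(\sqrt{\log K/K}\big).$$
*The implied constant depends only on $d$ and $\gamma$.*

In particular, the individual policies can be good on average at the usual rate. The obstruction in Theorem 3.3 arises when their outcomes are pooled.

**Remark 3.9.** On finite MDPs, the supremum defining $\Delta$ can be taken over finitely supported laws. Theorems 3.4(a), 3.5 and 3.7 and Lemma 3.8 then use only (R1). They therefore hold for every risk functional that is Lipschitz in total variation, such as the mean-absolute-deviation criterion of [6].

## 4 Examples

Both constants below are computed in Appendix A.8.

**CVaR.** Let $\beta\le1/2$ and $b=1/\beta-1$. Then
$$\kappa=b(1+b)\log\Big(1+\frac1{2b}\Big)-\frac b2+\frac14\log\Big(b+\frac12\Big)=\frac14\log\frac1\beta+\frac38+O(\beta).$$
Moreover, $\max\Delta\ge1/6$. The late violations in Theorem 3.5 can thus be about a sixth of the reward range or more.

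**Mean-Variance.** For $0<a\le1/2$, the functional $\mathbb EX-a\operatorname{Var}X$ is the OCE of a utility that equals $u-au^2$ on $[-1,1]$. Here $\kappa=a^3/32$. By Theorem 3.4(b), the $K^{-1/3}$ guarantee for mean-variance bandits has no horizon-free counterpart, even with two arms.

## 5 Conclusion

Among OCEs, only the mean retains full strong duality. Only the mean and entropic risk allow the pooled experience to converge at a polynomial worst-case rate without knowledge of the horizon. For all others the optimal rate is $\kappa/\Lambda(K)$, and it is attained by retraining very rarely, at random times.

**Limitations.** The results are minimax and asymptotic, and the $o(1)$ term decays slowly. The hard instances are near ties, so faster convergence on a fixed instance is not excluded. The lower bound applies to some horizon in every late window, rather than to every horizon. For a fixed number of constraints we determine the order of the rate but not its constant. We do not address the computational cost of the base learner.

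## A Proofs of the Theoretical Results

### A.1 Three Elementary Facts

**Changing the kernel.** Couple two runs of $\pi$, under kernels $p$ and $\tilde p$, until they first disagree. Summing the probabilities of disagreement gives the simulation bound
$$\mathrm{TV}(\nu^\pi_p,\nu^\pi_{\tilde p})\le H\,\mathbb E_{\nu^\pi_p}\,\mathrm{TV}\big(p(\cdot|s,a),\tilde p(\cdot|s,a)\big).\tag{2}$$

**Equalizing two laws.** Given $P$ and $Q$, mix the one with larger OCE with $\delta_0$ until the two values agree. This preserves their minimum, and by (R3) it cannot increase the OCE of any of their mixtures. The supremum defining $\Delta$ may therefore be restricted to pairs with $\rho(P)=\rho(Q)$.

**The empirical measure.** Let $Y$ be $(1-\gamma)/K$ times the vector of transition counts after $K$ episodes. Episode lengths have second moment at most $2H^2$, and $Y-\bar\nu_K$ is an average of martingale differences. Hence $\mathbb E\|Y-\bar\nu_K\|_2^2\le2/K$. The empirical measure $\hat\nu_K=Y/\|Y\|_1$ satisfies $\mathrm{TV}(\hat\nu_K,\bar\nu_K)\le\|Y-\bar\nu_K\|_1$, so
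$$\mathbb E\,|\ell(\hat\nu_K)-\ell(\bar\nu_K)|\le L\sqrt{2|\mathcal Z|/K}.$$

### A.2 Proof of Proposition 3.1

If $\rho$ is the mean, (1) is a feasible bounded linear program and has no gap.

Otherwise some $P$ has $\rho(P)<\mu:=\mathbb E_PX$. Let $f(x)=\rho(\mathrm{Bernoulli}(x))$. Concavity of $g$ gives $f(\mu)\le\rho(P)<\mu$. Since $f$ is convex with $f(0)=0$ and $f(1)=1$, we have $f(x)<x$ throughout $(0,1)$.

Take one state and two actions, with $(r_0,r_1)$ equal to $(1,0)$ and $(0,1)$ respectively. Maximize the mean of $r_0$ subject to the OCE of $r_1$ being at least $c\in(0,1)$. The second action is strictly feasible. Every feasible policy gives it weight greater than $c$, so $c_0<1-c$. For every $\lambda\ge0$, however, the dual function is at least
$$\max\{1-\lambda c,\ \lambda(1-c)\}\ \ge\ (1-c)(1-\lambda c)+c\lambda(1-c)=1-c .\qquad\blacksquare$$

### A.3 Proof of Lemma 3.2

The mean and entropic risk are monotone functions of a linear functional of $P$, so they have $\Delta\equiv0$. Conversely, suppose that $\kappa=0$, which forces $\Delta\equiv0$. Fix $c\in(0,1)$.

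*A common maximizer.* By (R2) and $\Delta\equiv0$, the level set $\{\rho=c\}$ is convex. Take finitely many laws in it, and let $t\in[0,1]$ maximize $\psi$ for their average. The numbers $\psi_P(t)$ are at most $c$ and average to $c$, so all of them equal $c$. By compactness, one $t_c\in[0,1]$ is a maximizer for the entire level set.

Put $h(x)=t_c+g(x-t_c)-c$. Then $\mathbb E_Ph=0$ whenever $\rho(P)=c$. In particular $h(c)=0$. Also $h(x)\le x-c$.

*A differential equation.* Let $x<c<y$ be points of $[0,1]$ at which $h$ is differentiable. By continuity, $\rho(q\delta_x+(1-q)\delta_y)=c$ for some $q\in(0,1)$. The identity $\mathbb Eh=0$ and the first-order condition at $t_c$ give
$$qh(x)+(1-q)h(y)=0,\qquad q(1-h'(x))+(1-q)(1-h'(y))=0 .$$
Since $h(x)<0$, it follows that $(1-h'(x))/h(x)=(1-h'(y))/h(y)$. Thus $h'=1-a_ch$ almost everywhere on $[0,1]$, for a constant $a_c$. As $h$ is Lipschitz there,
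$$h(x)=\frac{1-e^{-a_c(x-c)}}{a_c},$$
read as $x-c$ when $a_c=0$. Concavity gives $a_c\ge0$.

*Independence of $c$.* We have $-g''/g'=a_c$ inside $I_c=[-t_c,1-t_c]$. Suppose that $a_c>0$ for some $c$. Then $g$ is strictly concave on $I_c$, lies below the identity, and meets it at $0$ and at $c-t_c$. Hence $t_c=c$, and $0$ is interior to $I_c$. Every $I_{c'}$ contains $0$ and has length one, so it overlaps $I_c$ in an interval, and $a_{c'}=a_c$. In all cases, therefore, $a_c$ is a constant $a$.

Let $\rho_a$ be the entropic functional with parameter $a$, or the mean if $a=0$. The identity $\mathbb E_Ph=0$ shows that $\rho(P)=\rho_a(P)$ whenever $0<\rho(P)<1$. If $\rho(P)=1$, then $P=\delta_1$ by (R3). If $\rho(P)=0$, consider the last zero of $\rho$ on the segment from $P$ to $\delta_{1/2}$. By continuity $\rho_a$ also vanishes there, so that law is $\delta_0$. This forces $P=\delta_0$. Hence $\rho=\rho_a$ everywhere. $\blacksquare$

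### A.4 Properties of the Clock

**Lemma A.1.**

*(a) $\sigma(e^x)=\sigma(x)+1$ for $x\ge1$.*

*(b) As $K\to\infty$, we have $\Lambda(K)\le\log K\,(\log\log K)^2$ and $\Lambda(K/\log^2K)\sim\Lambda(K)$.*

*(c) For fixed $q\ge1$ and all large $x$, we have $\theta(x^2)<\theta(x)+1$ and $\theta(e^x)>\theta(x^q)+1$.*

*Proof.* (a) Since $\Lambda(e^x)=x\Lambda(x)$, the two sides have the same derivative. They agree at $x=1$.

(b) The function $\Lambda$ is continuous and nondecreasing. The ratio $\Lambda(x)/x$ is nonincreasing. This is immediate on $[1,e^e]$, and it extends inductively through the identity
$$\Lambda(e^y)/e^y=y^2e^{-y}\cdot\Lambda(y)/y,\qquad y\ge e.$$
In particular $\Lambda(x)\le x$. The first claim follows from $\Lambda(K)=\log K\cdot\log\log K\cdot\Lambda(\log\log K)$. The second follows from $1\le\Lambda(K)/\Lambda(K')\le(\log K/\log K')^2$ for $e\le K'\le K$.

(c) By (a),
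$$\sigma(x^q)-\sigma(x)=\sigma(q\log x)-\sigma(\log x)\le\xi:=\frac{\log q}{\log\log x}.$$
Increments of $\theta$ are at most twice those of $\sigma$, which proves the first claim. Using $\log(u/v)\ge(u-v)/u$, we also get
$$\theta(e^x)-\theta(x^q)\ge(1-\xi)\Big(1+\frac1{2+\sigma(x)}\Big).$$
This exceeds one when $\xi(3+\sigma(x))<1$. That holds for large $x$, because $\sigma(x)=2+\sigma(\log\log x)\le2+\log\log\log x$. $\blacksquare$

### A.5 Proofs of the Lower Bounds

We first bound the cost of removing a set of transitions from the pool.

**Lemma A.2.** *Let instances $M_0,M_1$ differ only in their kernels, with $\mathrm{KL}(p_0(\cdot|s,a)\,\|\,p_1(\cdot|s,a))\le B\varepsilon^2$ for all $s,a$. Let $D:[0,1]\to[0,\infty)$ be $L$-Lipschitz with $D(0)=0$, and put $\Phi(u)=\int_0^uD(w)\,dw/w$. Suppose that, for a set $G\subseteq\mathcal Z$, every occupancy measure of $M_1$ satisfies*
$$\ell(\nu)\ge\max\{D(\nu(G)),\ \varepsilon\,\nu(G)\}.\tag{3}$$
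*Write $w_k=\bar\nu_k(G)$. Then, for every learner and all $N\le K$,*
$$\sum_{k=N}^{K-1}\frac{\mathbb E_1\ell(\bar\nu_k)}k\ \ge\ \mathbb E_0\Phi(w_N)-L\Big(2H\varepsilon\sqrt{BN}+\frac{\mathbb E_1\ell(\bar\nu_K)}{\varepsilon}+\frac1N\Big).$$

*Proof.* The function $\Phi$ is nondecreasing and $L$-Lipschitz, with $\Phi(0)=0$. Since $w_{k+1}\ge kw_k/(k+1)$,
$$\Phi(w_k)-\Phi(w_{k+1})\le\int_{kw_k/(k+1)}^{w_k}\frac{D(w)}w\,dw\le\frac1k\Big(D(w_k)+\frac L{k+1}\Big).$$
Sum over $k$ and apply both parts of (3). On every sample path in $M_1$,
$$\sum_{k=N}^{K-1}\frac{\ell(\bar\nu_k)}k\ \ge\ \Phi(w_N)-\frac{L\,\ell(\bar\nu_K)}\varepsilon-\frac LN .$$

It remains to compare the two instances. The first $N$ episodes contain $NH$ transitions in expectation. By the chain rule and Pinsker's inequality, their laws, including the learner's randomness, are within $\varepsilon\sqrt{NHB/2}$ in total variation. For a fixed sequence of policies, (2) shows that the values of $w_N$ in the two instances differ by at most $H\varepsilon\sqrt{B/2}$. Hence every $L$-Lipschitz $\varphi:[0,1]\to[0,L]$ satisfies
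$$|\mathbb E_1\varphi(w_N)-\mathbb E_0\varphi(w_N)|\le2LH\varepsilon\sqrt{BN}.\tag{4}$$
Take $\varphi=\Phi$. $\blacksquare$

**Passing to windows.** Suppose that the lemma applies with $\varepsilon=N^{-3/4}$, a fixed $B$, and $M_1\in\mathcal M$. Let $S_N=\sum_{N\le k\le e^N}R_k(\mathcal M)/k$. We claim that
$$S_N\ge\mathbb E_0\Phi(w_N)-O(N^{-1/4}).\tag{5}$$
This is trivial if $S_N>L$. Otherwise, since $\sum_{N\le k\le e^N}1/k\ge N-\log N$, some $K$ in the window has $R_K\le L/(N-\log N)$. Apply Lemma A.2 with this $K$.

**Proof of Theorem 3.4(a).** We first approximate $\Delta$ using finitely many laws. At each point of a grid of mesh $h$ in $[0,1]$, choose a pair that comes within $h$ of the supremum defining $\Delta$. Round its outcomes down to multiples of $h$. Denote the resulting pairs by $(P_v,Q_v)$, and set
$$c_v=\min\{\rho(P_v),\rho(Q_v)\}-h,\qquad D(w)=\max_v\big(c_v-\rho(wP_v+(1-w)Q_v)\big)_+ .$$
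By (R1) and (R3), $D$ is $L$-Lipschitz and $\Delta-(3+2L)h\le D\le\Delta$. Since $\Delta(w)/w\le L$, dominated convergence gives $\Phi(1)\ge\kappa-\eta/2$ for small $h$.

Let $\Omega$ be a finite probability space carrying variables $X_v\sim P_v$ and $Y_v\sim Q_v$. Take $A\ge2L/\eta$ actions and the state space $\{0,1\}\times\Omega$. From any state, the next state is $(z,\omega)$, where $\omega$ is a fresh sample and $z$ is an independent bit. In $M_0$ the bit is fair. In $M^{(j)}$ its mean is $1/2+\varepsilon$ after action $j$, and $1/2$ after any other action. For $\varepsilon\le1/4$, the divergence condition holds with $B=4$.

The objective is the mean of $z$. For each action $j$ and each $v$, there is an OCE constraint with threshold $c_v$. Its reward is $Y_v(\omega)$ if action $j$ was taken, and $X_v(\omega)$ otherwise. Every constant-action policy is strictly feasible.

Let $G_j$ be the set of transitions whose action differs from $j$, and let $w=\nu(G_j)$. The reward of constraint $(j,v)$ has law $wP_v+(1-w)Q_v$. In $M^{(j)}$, the objective falls short of its optimum by $\varepsilon w$. Thus (3) holds for $M_1=M^{(j)}$ and $G=G_j$.

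Since $\sum_j(1-\bar\nu_N(G_j))=1$, some $j$ has $\mathbb E_0(1-w_N)\le1/A$. For this $j$,
$$\mathbb E_0\Phi(w_N)\ge\Phi(1)-L/A\ge\kappa-\eta .$$
The sizes of the instances do not depend on $N$, so (5) proves the claim. $\blacksquare$

**Proof of Theorem 3.4(b).** Since $\kappa>0$, some mixture of two laws is strictly worse than both. Round the laws finely, give each a small atom at $0$, and equalize them as in Appendix A.1. We obtain finitely supported $P,Q$ with atoms at $0$ and $\rho(P)=\rho(Q)=c>0$, such that
$$D_1(w)=c-\rho(wP+(1-w)Q)$$
is positive somewhere. This function is concave and vanishes at both endpoints, so it is positive on $(0,1)$. Let $D_2(w)=D_1(1-w)$, and define $\Phi_1,\Phi_2$ accordingly.

*No constraints.* In $M_0$, actions 1 and 2 draw the next state from $P$ and $Q$ respectively. The reward is the next state, and the objective is its OCE. For one of the two actions, its weight in $\bar\nu_N$ is at least $1/2$ with probability at least $1/2$. By symmetry, suppose it is action 1, and let $G$ be the set of its transitions.

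Form $M_1$ by replacing $P$ with $(1-\varepsilon/c)P+(\varepsilon/c)\delta_0$. The divergence is $O(\varepsilon^2)$, because $P$ has finite support and an atom at $0$. The optimum is at least $\rho(Q)=c$. With $w=\nu(G)$, monotonicity gives $\ell(\nu)\ge D_1(w)$, and convexity gives $\ell(\nu)\ge\varepsilon w$. Thus (5) yields
$$\liminf_NS_N\ge\tfrac12\min\{\Phi_1(\tfrac12),\Phi_2(\tfrac12)\}>0 .$$

*One constraint.* Use $P$ and $Q$ as the laws of the constraint reward under the two actions, with threshold $c$. Use a fair bit as the objective reward, as in part (a). Choose $G$ as above, and form $M_1$ by raising the mean of the bit by $\varepsilon$ for the other action. Then (3) holds and gives the same bound. $\blacksquare$

**Proof of Theorem 3.5.** Let $w^*\in(0,1)$ maximize $\Delta$. Use the construction of part (a), with $D(w^*)\ge\Delta(w^*)-\eta/2$ and $A\ge2/(\eta(1-w^*))$. We may assume that $N\ge2L/\eta$.

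Choose $j$ with $\mathbb E_0(1-w_N)\le1/A$. By (4), the same expectation in $M^{(j)}$ is at most $2/A$ when $\varepsilon$ is small enough. Markov's inequality then gives $w_N\ge w^*$ with probability at least $1-\eta$.

Consistency and (3) imply that $w_K\to0$ in probability, so $\liminf w_K=0$ almost surely. After episode $N$, consecutive values of $w_K$ differ by at most $1/N$. On the event $w_N\ge w^*$, some $K\ge N$ therefore has $|w_K-w^*|\le1/N$. At that time a constraint is violated by at least $D(w^*)-L/N\ge\Delta(w^*)-\eta$. $\blacksquare$

### A.6 Proof of Theorem 3.7

The definition of $\Delta$ bounds $\ell(w\nu+(1-w)\nu')$ by $\max\{\ell(\nu),\ell(\nu')\}+\Delta(w)$. Lipschitz continuity bounds it by $\ell(\nu')+Lw$. Together these give
$$\ell(w\nu+(1-w)\nu')\le\ell(\nu')+\Delta(w)+\min\{\ell(\nu),Lw\}.\tag{6}$$

Let $K$ be large, and define $J$ by $T_J\le K<T_{J+1}$. All estimates below are uniform in $U$ and in the instance. We have $\theta(T_J)>\theta(K)-1$ and $\theta(T_{J-1})>\theta(K)-2$, so $T_{J-1}\to\infty$. Lemma A.1(c), with $q=\max\{1,4/\alpha\}$, gives
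$$T_{J-1}^2<T_J,\qquad T_J^2<T_{J+1},\qquad T_J>(\log K)^{4/\alpha}.$$
In particular, the base learner finishes in phases $J-1$ and $J$, possibly after episode $K$ in the latter case. Let $\nu$ and $\nu'$ be the occupancy measures of $\hat\pi_{J-1}$ and $\hat\pi_J$. Assumption 3.6 gives
$$\mathbb E[\ell(\nu')\mid U]\le C(\log K)^{-2},\qquad\mathbb E[\ell(\nu)\mid U]\le\eta_K,$$
for a deterministic sequence $\eta_K\to0$.

Compare the learner with the sequence that plays $\hat\pi_{J-1}$ through episode $\lfloor T_J\rfloor$ and $\hat\pi_J$ afterwards. Among the first $K$ episodes, the two differ in at most
$$T_{J-1}+\lceil\sqrt{T_{J-1}}\rceil+\lceil\sqrt{T_J}\rceil\le3\sqrt K+2$$
episodes. With $w=T_J/K$, it follows that $\mathrm{TV}(\bar\nu_K,\,w\nu+(1-w)\nu')\le6/\sqrt K$.

Put $f_K(w)=\Delta(w)+\min\{\eta_K,Lw\}$, and note that $f_K(w)\le2Lw$. By (6) and Jensen's inequality conditional on $U$,
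$$\mathbb E\,\ell(\bar\nu_K)\le\mathbb E f_K(T_J/K)+O\big((\log K)^{-2}\big).$$
The remainder is $o(1/\Lambda(K))$ by Lemma A.1(b).

We now average over the offset. Since $\theta(T_j)$ is uniform on $[j,j+1]$,
$$\mathbb Ef_K(T_J/K)\le\mathbb E\sum_{j:\,T_j\le K}f_K(T_j/K)=\int_{1/K}^1\frac{f_K(w)}w\,\chi(wK)\,dw,$$
where
$$\chi(x)=x\theta'(x)=\frac1{\Lambda(x)}\Big(1+\frac1{1+\sigma(x)}\Big).$$
The function $\chi$ is nonincreasing and at most 2. The range $w\le(\log K)^{-2}$ therefore contributes at most $4L(\log K)^{-2}$. On the remaining range, Lemma A.1(b) gives
$$\chi(wK)\le\chi(K/\log^2K)=\frac{1+o(1)}{\Lambda(K)}.$$
Finally, $\int_0^1f_K(w)\,dw/w\to\kappa$ by dominated convergence. This proves the loss bound.

The number of calls is at most $\theta(K)+1$, which is $O(\log^*K)$ by Lemma A.1(a). $\blacksquare$

### A.7 Proofs of Lemma 3.8 and the Main Theorem

**Proof of Lemma 3.8.** Keep only the last transition of each episode. Given the past and $\pi_k$, its law is $\nu^{\pi_k}$. Let $n_k(s,a)$ count the retained transitions from $(s,a)$ before episode $k$. Termination is independent of the transitions, so their successor states can be read from an i.i.d. sequence with law $p(\cdot|s,a)$. Put
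$$\iota_k=d+\log(d^2k^2),\qquad b_k(s,a)=\sqrt{\iota_k/\max\{1,n_k(s,a)\}}.$$
Let $\mathcal C_k$ consist of the kernels whose rows are within $b_k$ of the empirical rows in total variation. Apply Hoeffding's inequality with a union bound over sets of successor states, pairs $(s,a)$ and sample sizes. This gives $\mathbb P(p\notin\mathcal C_k)\le1/k$.

The learner solves (1) jointly over kernels in $\mathcal C_k$ and stationary policies, and plays the resulting policy. If this problem is infeasible, it plays any policy.

When $p\in\mathcal C_k$, let $\tilde\nu_k$ be the occupancy measure of the chosen policy under the chosen kernel. Then $\ell(\tilde\nu_k)=0$, and (2) gives $\mathrm{TV}(\nu^{\pi_k},\tilde\nu_k)\le2H\,\mathbb E_{\nu^{\pi_k}}b_k$. Otherwise, let $\tilde\nu_k$ be an optimal occupancy measure.

Along the retained transitions, $\sum_{k\le K}\max\{1,n_k\}^{-1/2}\le3d\sqrt K$ by Cauchy–Schwarz. Hence
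$$\sum_{k\le K}\mathbb E\,\mathrm{TV}(\nu^{\pi_k},\tilde\nu_k)\le1+\log K+6Hd\sqrt{\iota_KK}.\qquad\blacksquare$$

**Proof of Theorem 3.3.** In case (i), the zero set of $\ell$ is convex. It contains the average of the measures $\tilde\nu_k$, so the bound follows from Lemma 3.8 and Lipschitz continuity.

For any $\rho$, run the learner of Lemma 3.8 for $n$ episodes and return one of its policies, chosen uniformly at random. The returned policy has expected loss $O(\sqrt{\log n/n})$, which verifies Assumption 3.6 on $\mathcal M_d$.

If $K$ is known, take $n=\lceil K^{2/3}\rceil$ and then play the returned policy. The expected loss is at most $Ln/K+O(\sqrt{\log n/n})=\widetilde O(K^{-1/3})$.

In case (ii), Lemma 3.2 gives $\kappa>0$, and Theorem 3.7 gives the upper bound. For the lower bound, Lemma A.1(a) implies
$$\sum_{N\le k\le e^N}\frac1{k\Lambda(k)}\le1+\frac1N .$$
Theorem 3.4(a) then shows that, for every $\eta>0$, all large $d$ and every learner,
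$$\liminf_{N\to\infty}\ \max_{N\le k\le e^N}\Lambda(k)R_k(\mathcal M_d)\ge\kappa-\eta .\qquad\blacksquare$$

### A.8 The Constants in Section 4

By Appendix A.1, it suffices to consider two laws with a common OCE $c>0$.

**CVaR.** Each $\psi_P$ is concave, vanishes at $0$, and has slopes in $[-b,1]$. Label the two laws so that their maximizers satisfy $c\le t_1\le t_2\le1$, and let $v$ be the weight of the second. Then
$$\psi_2(t_1)\ge ct_1/t_2\ge c^2,\qquad\psi_1(t_2)\ge c-b(1-c).$$
Evaluating the mixture at $t_1$ and $t_2$ shows that its OCE falls below $c$ by at most $(1-c)\min\{vc,(1-v)b\}$. Equality holds when the first law is $\delta_c$ and the second has mass $\beta(1-c)$ at $0$ and the rest at $1$.

To obtain $\Delta(w)$, maximize over $c$ and $v\in\{w,1-w\}$. For $b\ge1$ and $w\le1/2$, the better choice is $v=1-w$. With $w_0=1/(1+2b)$, this gives
$$\Delta(w)=\begin{cases}bw\left(1-\dfrac{bw}{1-w}\right),&0\le w\le w_0,\\[2mm](1-w)/4,&w_0\le w\le1/2.\end{cases}$$
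Since $\Delta(w)=\Delta(1-w)$, we have $\kappa=\int_0^{1/2}\Delta(w)\,dw/(w(1-w))$. The first piece contributes $b(1+b)\log(1+1/(2b))-b/2$, and the second contributes $\frac14\log(b+\frac12)$. Also $\Delta(w_0)\ge1/6$, because $w_0\le1/3$.

**Mean-Variance.** Mixing two laws with equal OCE lowers the value by $aw(1-w)(\mathbb E_PX-\mathbb E_QX)^2$. Equality of the OCEs gives
$$|\mathbb E_PX-\mathbb E_QX|=a\,|\operatorname{Var}_PX-\operatorname{Var}_QX|\le a/4 .$$
This bound is attained by $\mathrm{Bernoulli}(1/2)$ and $\delta_{1/2-a/4}$. Thus $\Delta(w)=a^3w(1-w)/16$ and $\kappa=a^3/32$.
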